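\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bw}{\boldsymbol{w}}

\title{Permanent polarization and consensus in interacting Gaussian mixture models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interacting Gaussian mixture models (GMMs), each with a finite memory standing in for a retrieval-augmented generation (RAG) database, are a tractable proxy for interacting language models. Wang et al.\ (2025) proved that the associated two-component Markov chain reaches a polarized state in a fixed time with positive probability, and argued that Gaussian noise keeps polarization from lasting. We prove that the weights polarize permanently and unanimously. For every number of agents, RAG size, variance and initial state, all agents almost surely converge to the same component, at an exponential rate that we identify. We also find the limiting probability of polarization at every level and bound it independently of the RAG size. Under nearest-neighbor communication, we prove that permanent silos form with any number of components, in one dimension or under a separation condition. For two components and small variance, we determine exactly which silo sizes can survive. This gives a sharp threshold for consensus in terms of the neighborhood size and the mirroring probability.
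\end{abstract}

\section{Introduction}

Large language models (LLMs) that store and reuse one another's answers tend to sort into groups with a shared opinion. \citet{mcguinness} call these groups \emph{silos}, and study by simulation how they depend on the number of neighbors an agent can consult and on how often it mirrors. \citet{wang} reproduce much of this behavior with a simpler system. Each agent is a GMM with a finite set of points, its RAG. On receiving a sample, the agent stores it, discards the stored point farthest from it, and updates its weights by one step of the EM algorithm.

The main theorem of \citet{wang} concerns $m$ agents with RAGs of size $r$ and two components on the line. From any state, the system is polarized at the first level after $(5r+2)m$ steps with probability at least some $q>0$. Polarized states are therefore visited infinitely often. The theorem does not say whether they are typical, whether they last, or whether the agents come to agree. Its authors observe collapse to a single silo in simulations, but expect that runs of extreme samples will eventually undo any polarization.

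We determine the long-run behavior of this chain for all values of its parameters. Almost surely, every agent's weight converges exponentially fast to one common pole. The probability of being polarized at any given level converges to a limit that we identify. For $30$ agents with $r=5$, standard deviation $0.1$ and tolerance $1/2$, this limit exceeds $0.9999$, while the constant $q$ of the earlier proof is below $10^{-340000}$. We then treat nearest-neighbor communication, under which several silos can survive forever.

Collapse under recursive training \citep{shumailov} has been proved for other dynamics. \citet{borkar} uses martingale convergence for a single model refitted to its own samples, and \citet{suresh} give rates for several parametric families. \citet{lwd} sketch a proof that GMMs sharing one growing database approach each other, and \citet{tanaka} studies consensus among agents that learn from sampled labels. These models do not have the farthest-point RAG, which is the main difficulty here. The RAG is a biased sample of the messages received, and its update is not monotone in its contents.

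Our proof first shows that consensus attracts nearby states. We use the invasion-rate method of stochastic population dynamics \citep[see][]{benaim}; the new step is to find the sign of the rate, using the fact that in equilibrium the discarded point is exactly Gaussian. We then show that agents at opposite extremes are drawn together. A process that discards the point farthest from the barycenter is studied by \citet{grinfeld}. There all but one of the points converge, whereas the RAG keeps renewing itself.

{\bf Outline of paper}. Section~\ref{sec:model} defines the chain, and Section~\ref{sec:silo} states our results. Sections~\ref{sec:disc} and~\ref{sec:conc} discuss the mechanism and the remaining questions. The proofs are in the appendices.

\section{Gaussian mixture models of interacting agents}
\label{sec:model}

\subsection{The agents and their Markov chain}

Fix distinct means $\mu_1,\dots,\mu_n\in\mathbb{R}^d$ and $\sigma>0$. Let $\phi_a$ be the density of $\mathcal{N}(\mu_a,\sigma^2I_d)$, and write $f_{\bw}=\sum_aw_a\phi_a$. Agent $i\in[m]$ has a probability vector $\bw_i$ with positive entries and a RAG $R_i$, which is a multiset of $r$ points. A \emph{communication rule} assigns an $m\times m$ stochastic matrix $P$ to each state. Step $t$ of the chain is as follows.
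\begin{itemize}
\item[1.] A receiver $i=I_t$ is drawn uniformly from $[m]$.
\item[2.] A sender $j$ is drawn with probability $P_{ij}$ and sends a message $Y_t\sim f_{\bw_j}$.
\item[3.] The point of $R_i$ farthest from $Y_t$ is replaced by $Y_t$.
\item[4.] Using the new RAG, each $w_{ia}$ is multiplied by $\frac1r\sum_{x\in R_i}\phi_a(x)/f_{\bw_i}(x)$.
\end{itemize}
The \emph{uniform rule} is $P_{ij}=1/m$. Under the \emph{$(k,p)$ rule}, with $1\le k<m$ and $p\in[0,1]$, the receiver is its own sender with probability $p$. Otherwise the sender is uniform among the $k$ other agents whose weight vectors are closest to $\bw_i$ in Euclidean distance, with ties broken in any fixed way.

We build the chain from independent variables $I_t,V_t,G_t$, where $V_t$ is uniform on $[0,1]$ and $G_t$ is standard Gaussian. The variable $V_t$ selects a \emph{label} $a$ from the distribution $\sum_jP_{I_tj}\bw_j$, and $Y_t=\mu_a+\sigma G_t$. We call $(I_t)_{t\ge1}$ the \emph{schedule}.

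\begin{remark}
The description of the chain in Section~2.3 of \citet{wang} prints an argmin in step~3. Their Algorithm~1 and their proofs discard the farthest point, and we follow that rule. Ties between distinct points have probability zero.
\end{remark}

\subsection{The two-component chain}

The \emph{two-component chain} has $d=1$ and means $\pm1$, which also serve as labels. Let $w_i$ be the weight of agent $i$ on $-1$. The label is $-1$ exactly when $V_t\le\sum_jP_{I_tj}w_j$. Put
\[
z_i=\log\frac{1-w_i}{w_i},\qquad \beta=\frac{2}{\sigma^2}.
\]
In terms of this logit, step~4 reads
\begin{equation}\label{eq:logit}
\frac1{1+e^{z_i'}}=\frac1r\sum_{x\in R_i}\frac1{1+e^{z_i+\beta x}}.
\end{equation}
With the uniform rule, this is the chain in Theorem~1 of \citet{wang}.

\section{Silos and polarization}
\label{sec:silo}

Fix $\rho\in(0,1/2]$, and let $\eta=\PP(|\mathcal{N}(0,\sigma^2)|<\rho)$. The first notion below is that of \citet{wang}, written in logits.

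\begin{defn}
For an integer $\ell\ge1$, the two-component chain is \emph{level-$\ell$ polarized} if, for every $i$, we have $|z_i|\ge\ell\beta(1-\rho)$ and all points of $R_i$ are at distance less than $\rho$ from $\operatorname{sign}(z_i)$. We write $E_\ell^{(t)}$ for the event that this holds at time $t$. In the general chain, agent $i$ \emph{settles at $a$} if $w_{ia}^{(t)}\to1$.
\end{defn}

\subsection{Consensus in the Markov chain}

A RAG fed independent standard Gaussian messages has a unique stationary law $\pi$, which depends only on $r$ and $d$ (Appendix~\ref{app:reset}). Write $\|R\|=\max_{x\in R}|x|$, let $e_1$ be the first basis vector, and define
\[
\gamma(\theta)=\frac{\theta^2}{2}-\EE_\pi\log\Big(\frac1r\sum_{x\in R}e^{\theta\,x\cdot e_1}\Big),\qquad
\varpi=\pi\big(\|R\|<\rho/\sigma\big).
\]
For a stochastic matrix, let $\delta(P)=\frac12\max_{i,j}\sum_h|P_{ih}-P_{jh}|$. Our main result is the following.

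\begin{thm}\label{thm:main}
Let $m,r\ge1$ and $\sigma>0$. Run the two-component chain with the uniform rule from any state.
\begin{itemize}
\item[i.] Almost surely there is a sign $\xi\in\{-1,1\}$ such that
\[
\lim_{t\to\infty}\frac{z_i^{(t)}}{t}=\xi\,\frac{\gamma(2/\sigma)}{m}\qquad\text{for every }i\in[m],
\]
and $\max\{\frac1{50},\,2(1-\sigma)\}\le\sigma^2\gamma(2/\sigma)\le2$. In particular, all agents settle at $\xi$.
\item[ii.] For every $\ell\ge1$,
\[
\lim_{t\to\infty}\PP\big(E_\ell^{(t)}\big)=\varpi^m
\qquad\text{and}\qquad
\frac1T\sum_{t\le T}\one_{E_\ell^{(t)}}\to\varpi^m\quad\text{almost surely}.
\]
Moreover $\varpi>0$ and $2\eta-1\le\varpi\le\eta$.
\item[iii.] There are $c_1,c_2\in(0,1)$, depending only on $r,\rho,\sigma,\ell$, such that $c_1^m\le\PP(E_\ell^{(t)})\le c_2^m$ for every $t\ge(2r+\ell-1)m$.
\end{itemize}
If $r\ge2$, there is $\delta_0>0$, depending only on $r$ and $\sigma$, such that the same conclusions hold for every state-independent rule with $\delta(P)\le\delta_0$.
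\end{thm}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}. Part~iii with $\ell=1$ already contains Theorem~1 of \citet{wang}. The constant obtained there is at most
\[
m^{-(r-1)m}\exp\{-2(r+1)(4r+2)m/\sigma^2\},
\]
while part~iii shows that the true order in $m$ is $e^{-\Theta(m)}$. Table~\ref{tab} evaluates the bounds in part~ii. The last assertion of the theorem covers the $(m-1,p)$ rule whenever $|p-\frac{1-p}{m-1}|\le\delta_0$.

\begin{table}[t]
\centering
\begin{tabular}{c|cccc}
$\sigma$ & 0.3 & 0.2 & 0.15 & 0.1\\ \hline
$(2\eta-1)^m$ & 0.0017 & 0.470 & 0.949 & 0.999965\\
$\eta^m$ & 0.0492 & 0.688 & 0.975 & 0.999983
\end{tabular}
\caption{Bounds on $\lim_t\PP(E_\ell^{(t)})$ for $m=30$ and $\rho=1/2$, rounded outward. They hold for all $r$ and $\ell$.}
\label{tab}
\end{table}

\begin{remark}
Section~3.2 of \citet{wang} argues that polarization cannot last because extreme messages can move a weight anywhere. Part~i shows that the weights nevertheless leave any neighborhood of the winning pole only finitely often. The event $E_\ell^{(t)}$ does fail infinitely often, but eventually only because a RAG contains an outlier.
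\end{remark}

\subsection{Polarization stability under restricted communication}

Theorem~2 of \citet{wang} gives a lower bound on the probability that two silos, each with more than $k$ members, survive a given number of steps. That bound tends to zero as the horizon grows. Our next result holds over an infinite horizon and for any number of components. An \emph{assignment} is a map $i\mapsto a(i)$ from agents to components, and its \emph{silos} are its nonempty fibers.

\begin{thm}\label{thm:knn}
Suppose that $d=1$, or that $|\mu_a-\mu_b|^2>12\sigma^2\min\{d,2\log r\}$ for all $a\ne b$. Run the chain with the $(k,p)$ rule from any state.
\begin{itemize}
\item[i.] Almost surely, all but at most $nk$ agents settle exponentially fast. If $n=2$ and $m>2k$, then almost surely every agent settles.
\item[ii.] Fix an assignment whose silos all have more than $k$ members. With positive probability, every agent $i$ settles at $a(i)$.
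\item[iii.] For such an assignment and any $M,\alpha>0$, there is $\varepsilon>0$ with the following property. If initially $\|R_i\|\le M$ and $w_{i,a(i)}\ge1-\varepsilon$ for all $i$, then with probability at least $1-\alpha$ every agent $i$ settles at $a(i)$ and has $w^{(t)}_{i,a(i)}\ge1-\alpha$ for all $t$.
\end{itemize}
\end{thm}

Silos with at most $k$ members can also survive, if they hear from outsiders rarely enough. A member of a tight silo of size $s$ consults an outsider with probability
\[
\nu_s=(1-p)\frac{(k+1-s)_+}{k}.
\]
Define $\nu_*\in(1/3,1/2]$ and $s_*\le k+1$ by
\[
\sum_{j=1}^r\Big(\frac{\nu_*}{1-\nu_*}\Big)^j=1,\qquad s_*=\min\{s\ge1:\nu_s<\nu_*\}.
\]

\begin{thm}\label{thm:threshold}
Suppose that $\nu_s\ne\nu_*$ for all $s\ge1$. There is $\sigma_0=\sigma_0(k,p,r)>0$ such that the following holds for the two-component chain with the $(k,p)$ rule, for all $\sigma<\sigma_0$, all $m>k$ and every initial state. Almost surely every agent settles. An assignment is the limit with positive probability if and only if each of its silos has at least $s_*$ members. In particular, consensus is almost sure if and only if $m<2s_*$.
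\end{thm}

Theorems~\ref{thm:knn} and~\ref{thm:threshold} are proved in Appendices~\ref{app:knn} and~\ref{app:threshold}. As an example, take $m=30$, $r=5$ and small $\sigma$, so that $\nu_*\approx0.337$. Without mirroring, two silos can coexist forever exactly when $k\le21$. With $k=29$, they can do so when $p$ is above a threshold near $0.348$, and cannot when $p$ is below it.

\section{Discussion}
\label{sec:disc}

Two effects of the RAG explain Theorem~\ref{thm:main}. First, the EM step averages likelihood ratios over the RAG, so a widely spread RAG helps whichever component the agent currently neglects. Two agents at opposite extremes who hear the same population are therefore pulled together. Second, this help is too weak to rescue a component that everyone neglects. When all messages come from one Gaussian, discarding the farthest point keeps the mean squared half-width of the RAG strictly below $\sigma^2$, and this makes the neglected weight decay.

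Theorem~\ref{thm:threshold} shows how the first effect is defeated when agents hear different populations. The critical size $s_*$ is nondecreasing in $k$ and nonincreasing in $p$. This agrees with the simulations of \citet{mcguinness} and \citet{wang}, in which large neighborhoods favor agreement and mirroring hinders it.

\section{Conclusion}
\label{sec:conc}

The two-component chain with uniform communication always ends in a single permanent silo, and restricted communication can preserve several. Our results concern the Markov chain, and do not cover the query-and-answer step used in the simulations of \citet{wang}. We have not determined how the time to consensus grows with $m$, or whether consensus under the uniform rule is almost sure with three or more components.

\appendix
\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

Sections~\ref{app:reset}--\ref{app:lock} allow any $n$ and $d$. The letter $K$ denotes constants that depend only on $r$, $\sigma$ and the means, and $B(c,\epsilon)$ is an open ball. We often use the following consequence of L\'evy's zero--one law, by which the conditional probability of an event given the first $t$ steps converges almost surely to its indicator.
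\begin{itemize}
\item[(Z)] If a shift-invariant event has probability bounded away from zero from all states in a set $\cA$, then it holds almost surely on the event that $\cA$ is visited infinitely often.
\end{itemize}

\subsection{Resetting the RAG}
\label{app:reset}

Part~i of the next statement sharpens Proposition~3 of \citet{wang} and uses the same case distinction.

\begin{prop}\label{prop:reset}
\emph{(i)} After $r$ consecutive messages in $B(c,\epsilon)$, the RAG lies in $B(c,3\epsilon)$.
\emph{(ii)} If the RAG lies in $B(c,3\epsilon)$ and $|c-c'|\ge6\epsilon$, then after $r$ consecutive messages in $B(c',\epsilon)$ it consists of exactly those messages.
\end{prop}
\begin{proof}
(i) If none of the $r$ messages is discarded, they form the RAG. If one is discarded when $y$ arrives, then every stored point is within $2\epsilon$ of $y$. The RAG then lies in $B(c,3\epsilon)$ and stays there. (ii) Each message is more than $2\epsilon$ from every old point and less than $2\epsilon$ from every new one, so the old points are discarded first.
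\end{proof}

A \emph{reset} is a string of $r$ messages in $B(0,1)$ followed by $r$ messages in $B(6e_1,1)$. After a reset, the RAG does not depend on anything that came before it. Call a sequence $y_1,y_2,\dots$ \emph{admissible} if each term, given its predecessors, is distributed as a mixture of the $\phi_a$. Given the whole schedule, the messages received by any one agent are admissible. Each fixed ball has probability bounded below over all mixtures. Hence there is $\zeta<1$ such that $j$ given consecutive terms of an admissible sequence contain no reset with probability at most $K\zeta^{4j}$.

\begin{lem}\label{lem:forget}
Let $R_u$ and $R_u'$ be obtained from fixed RAGs $R_0$ and $R_0'$ by the first $u$ terms of the same admissible sequence. Then
\[
\big\|\,\|R_u\|\,\big\|_{L^2}\le K(1+\zeta^u\|R_0\|),\qquad
\Big\|\sum_{u\ge0}\one\{R_u\ne R_u'\}\|R_u\|\Big\|_{L^2}\le K(1+\|R_0\|).
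\]
\end{lem}
\begin{proof}
Fix $u$, and let $N_v$ be the event that $y_{v+1},\dots,y_u$ contains no reset. Then
\[
\|R_u\|\le\|R_0\|\one_{N_0}+\sum_{v=1}^u|y_v|\one_{N_v}.
\]
By H\"older's inequality, the $v$th summand has $L^2$ norm at most $\|y_v\|_{L^4}\PP(N_v)^{1/4}\le K\zeta^{u-v}$. This gives the first bound. The $u$th term of the series in the second bound is at most $\one_{N_0}(\|R_0\|+\sum_{v\le u}|y_v|)$, whose $L^2$ norm is at most $K\zeta^u(\|R_0\|+u)$.
\end{proof}

Now take a two-sided sequence of independent standard Gaussian messages, and define the RAG at each time by running the updates from the most recent reset, as in coupling from the past. The resulting process is stationary and ergodic, and $\|R\|\in L^2$ by the proof above. Any other RAG fed the same messages agrees with it from the first reset on. So its marginal $\pi$ is the unique stationary law. Step~3 commutes with translations, dilations and orthogonal maps; in particular, $\pi$ is orthogonally invariant.

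\subsection{The invasion rate}

\begin{prop}\label{prop:rate}
For every $\theta>0$,
\[
\frac{\theta^2}2-\theta\sqrt{3\min\{d,2\log r\}}\le\gamma(\theta)\le\frac{\theta^2}2 .
\]
If $d=1$, then $\gamma(\theta)\ge\max\{\theta^2/200,\ \theta^2/2-\theta\}$, and also $\varpi>0$ and $2\eta-1\le\varpi\le\eta$.
\end{prop}
\begin{proof}
Let $R\sim\pi$, let $Y$ be an independent standard Gaussian message, let $X$ be the discarded point, and let $R'\sim\pi$ be the new RAG. For bounded measurable $\psi$,
\[
\sum_{x\in R'}\psi(x)-\sum_{x\in R}\psi(x)=\psi(Y)-\psi(X).
\]
Taking expectations shows that \emph{$X$ is standard Gaussian}. The average $\bar x$ of $R$ has mean zero by symmetry, so Jensen's inequality gives $\gamma(\theta)\le\theta^2/2$.

Let $d=1$, and let $c\pm h$ be the extreme points of $R$, with $h\ge0$. Then $X=c+h$ if $Y<c$, and $X=c-h$ if $Y>c$. With $\Phi$ the standard normal distribution function,
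\[
1=\EE X^2=\EE\big[c^2+h^2+2hc(2\Phi(c)-1)\big]\ge\EE c^2+\EE h^2 .
\]
In particular, $\EE\|R\|=\EE(|c|+h)\le\sqrt2$. The midpoint $c'$ of $R'$ satisfies $|c'|\ge(|Y|-\|R\|)_+/2$. Stationarity and Jensen's inequality in $\|R\|$ give
\[
\EE c^2\ge\tfrac14\EE\big(|Y|-\sqrt2\big)_+^2=\tfrac12\Big(3\Phi(-\sqrt2)-\frac1{e\sqrt\pi}\Big)=0.0141\ldots>\frac1{100}.
\]
Hoeffding's lemma \citep{blm}, applied to the uniform distribution on $R$, states that
\[
\log\frac1r\sum_{x\in R}e^{\theta x}\le\theta\bar x+\frac{\theta^2h^2}{2}.
\]
Hence $\gamma(\theta)\ge\frac{\theta^2}2(1-\EE h^2)\ge\theta^2/200$. The same logarithm is at most $\theta(c+h)$, whose mean is $\theta\EE h\le\theta$. This gives $\gamma(\theta)\ge\theta^2/2-\theta$.

Since $Y\in R'$, we have $\varpi\le\eta$. Given $R$, we have $|X|=\|R\|$ with probability at least $\Phi(|c|)\ge1/2$. Therefore $1-\eta=\PP(|X|\ge\rho/\sigma)\ge(1-\varpi)/2$. Proposition~\ref{prop:reset}(i) gives $\varpi>0$.

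For general $d$, let $x^*\in R$ have maximal norm. Then
\[
d+\EE\|R\|^2=\EE|Y-x^*|^2\le\EE|Y-X|^2\le4d,
\]
so $\EE\|R\|\le\sqrt{3d}$. By orthogonal invariance, $\theta^2/2-\gamma(\theta)\le\theta\,\EE\max_{x\in R}x\cdot U$, where $U$ is an independent uniform unit vector. Since $\EE e^{\lambda x\cdot U}\le e^{\lambda^2|x|^2/(2d)}$, the usual bound for a maximum of $r$ sub-Gaussian variables gives $\EE[\max_x x\cdot U\mid R]\le\|R\|\min\{1,\sqrt{2\log r/d}\}$. This proves the remaining inequality.
\end{proof}

\subsection{Locking in}
\label{app:lock}

\begin{prop}\label{prop:steer}
Fix any rule, a set $S\subseteq[m]$, components $a(i)$ for $i\in S$, and $\delta,\varepsilon>0$. There are $T$ and $c>0$ with the following property. From every state with $w_{i,a(i)}\ge\delta$ for all $i\in S$, with probability at least $c$ we have $w^{(T)}_{i,a(i)}\ge1-\varepsilon$ and $R_i^{(T)}\subset B(\mu_{a(i)},1)$ for all $i\in S$.
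\end{prop}
\begin{proof}
Choose $\epsilon\le1/3$ and $\kappa<1$ so that $\phi_b\le\kappa\phi_a$ on $B(\mu_a,3\epsilon)$ whenever $b\ne a$. For fixed $N$, with probability bounded below, each $i\in S$ receives $r+N$ messages in the first $|S|(r+N)$ steps, all in $B(\mu_a,\epsilon)$ with $a=a(i)$. The newest message $y$ is always in the RAG and has $\phi_a(y)\ge f_{\bw_i}(y)$. So each update divides $w_{ia}$ by at most $r$, whatever else is stored. After $r$ updates, $w_{ia}\ge\delta r^{-r}$ and the RAG lies in $B(\mu_a,3\epsilon)$. Each later update multiplies $w_{ia}/(1-w_{ia})$ by at least $1/\kappa$. Take $N$ large.
\end{proof}

\begin{defn}
A nonempty set $S\subseteq[m]$ is \emph{closed} if, in every state, for all $i\in S$ and all $a$,
\[
\sum_jP_{ij}(1-w_{ja})\le4\max_{j\in S}(1-w_{ja}).
\]
Put $\gamma_{ab}=\gamma(|\mu_a-\mu_b|/\sigma)$. Let $\cL_{S,a}$ be the event that all but finitely many messages to $S$ have label $a$, and that $t^{-1}\log w_{ib}^{(t)}\to-\gamma_{ab}/m$ for all $i\in S$ and $b\ne a$.
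\end{defn}
The set $[m]$ is closed under every rule.

\begin{lem}\label{lem:lock}
Let $S$ be closed, and suppose that $\gamma_{ab}>0$ for all $b\ne a$.
\begin{itemize}
\item[i.] For $M,\alpha>0$ there is $\varepsilon>0$ with the following property. If initially $\|R_i\|\le M$ and $w_{ia}\ge1-\varepsilon$ for all $i\in S$, then with probability at least $1-\alpha$ the event $\cL_{S,a}$ holds and $w_{ia}^{(t)}\ge1-\alpha$ for all $i\in S$ and all $t$.
\item[ii.] For each $\delta>0$, the probability of $\cL_{S,a}$ is bounded away from zero over initial states with $\min_{i\in S}w_{ia}\ge\delta$. Moreover, $\cL_{S,a}$ holds almost surely on $\{\limsup_t\min_{i\in S}w_{ia}^{(t)}>0\}$.
\end{itemize}
\end{lem}
\begin{proof}
Let $\Lambda_b(R)=\frac1r\sum_{x\in R}\phi_b(x)/\phi_a(x)$. For $x\in R$ we have
$w_a\le f_{\bw}(x)/\phi_a(x)\le1+r\sum_{c\ne a}w_c\Lambda_c(R)$. An update with RAG $R$ therefore satisfies
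\begin{equation}\label{eq:sandwich}
\frac{w_b\Lambda_b(R)}{1+r\sum_{c\ne a}w_c\Lambda_c(R)}\le w_b'\le\frac{w_b\Lambda_b(R)}{w_a}.
\end{equation}
Let $\tilde R_i^{(s)}$ be the RAG that agent $i$ would have if all its labels were $a$, and put
\[
\Pi_{ib}(t)=\prod_{s\le t:\,I_s=i}\Lambda_b\big(\tilde R_i^{(s)}\big).
\]
We have $(\phi_b/\phi_a)(\mu_a+\sigma g)=e^{\vartheta\cdot g-|\vartheta|^2/2}$ with $\vartheta=(\mu_b-\mu_a)/\sigma$. The ergodic theorem thus gives $t^{-1}\log\Pi_{ib}(t)\to-\gamma_{ab}/m$ almost surely. The factors after the agent's first reset do not depend on the initial state. The finitely many earlier factors are bounded in terms of $M$ and the $G_s$. Fix $0<\lambda<\min_{b\ne a}\gamma_{ab}/m$. There is then $H=H(M,\alpha)\ge1$ such that, with probability at least $1-\alpha/2$,
\begin{equation}\label{eq:Pi}
\Pi_{ib}(t)\le He^{-\lambda t}\qquad\text{for all }t\ge0,\ i\in S,\ b\ne a.
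\end{equation}

Arrange that the label differs from $a$ exactly when $V_t\le\sum_jP_{I_tj}(1-w_{ja})$. We may assume $\alpha<1$. Choose $\varepsilon$ with $8H\varepsilon/(1-e^{-\lambda})\le\alpha/2$. With probability at least $1-\alpha$, both \eqref{eq:Pi} holds and $V_t>8H\varepsilon e^{-\lambda(t-1)}$ for all $t\ge1$. On this event we claim that
\begin{equation}\label{eq:ind}
w_{ib}^{(t)}\le2w_{ib}^{(0)}\Pi_{ib}(t)\qquad\text{for all }t\ge0,\ i\in S,\ b\ne a.
\end{equation}
Suppose this holds at all times $s<t$. Summing over $b$ gives $1-w_{ia}^{(s)}\le2H\varepsilon e^{-\lambda s}$. As $S$ is closed, all messages to $S$ through time $t$ have label $a$, so $R_i=\tilde R_i$ through time $t$. Also $\prod_{s<t}w_{ia}^{(s)}\ge1-2H\varepsilon/(1-e^{-\lambda})\ge1/2$. The upper bound in \eqref{eq:sandwich} now gives \eqref{eq:ind} at time $t$, which proves the claim.

In particular, $1-w_{ia}^{(t)}\le2H\varepsilon\le\alpha$ for all $t$. At an update time $s$ of agent $i$, \eqref{eq:ind} gives $w_{ic}^{(s-1)}\Lambda_c(R_i^{(s)})\le2\varepsilon\Pi_{ic}(s)$, which is summable in $s$. The denominators on the left of \eqref{eq:sandwich} therefore have a finite product. Hence $\log w_{ib}^{(t)}=\log\Pi_{ib}(t)+O(1)$, which proves part~i. Part~ii follows from part~i, Proposition~\ref{prop:steer} and (Z).
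\end{proof}

\subsection{Drawing the extremes together}

We now specialize to the two-component chain. Define
\[
D_+(R)=-\log\frac1r\sum_{x\in R}e^{-\beta x},\qquad D_-(R)=\log\frac1r\sum_{x\in R}e^{\beta x}.
\]
Both are at most $\beta\|R\|$ in absolute value. An update $z\mapsto z'$ with RAG $R$ satisfies
\begin{align}
\beta\min R&\le z'-z\le\beta\max R,\label{eq:minmax}\\
D_-(R)-e^{\beta\|R\|+z}&\le z'-z\le D_+(R)+e^{\beta\|R\|-z}.\label{eq:far}
\end{align}
The first line is immediate from \eqref{eq:logit}. For the second, \eqref{eq:logit} gives
\[
e^{-z'}\ge\frac1r\sum_{x\in R}\frac{e^{-z-\beta x}}{1+e^{-z-\beta x}}\ge\frac{e^{-z-D_+(R)}}{1+e^{\beta\|R\|-z}}.
\]
This is the upper bound, and the lower bound follows by reflection.

Let $M_t=\sum_i\|R_i^{(t)}\|$. If $M_0\le M_*$, then both $\beta\|R_i^{(s)}\|$ and $|z_i^{(s)}-z_i^{(0)}|$ are bounded, for all $i$ and all $s\le T$, by
\begin{equation}\label{eq:Q}
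Q=\beta T\Big(M_*+\sum_{s\le T}(1+\sigma|G_s|)\Big).
\end{equation}
This variable is integrable and does not depend on the initial state. The next statement is a form of Foster's drift criterion. Its constants may depend on $m$.

\begin{prop}\label{prop:foster}
Let $W\ge0$ be a function of the logits that is $1$-Lipschitz in each of them, let $W_t$ be its value at time $t$, and let $(\cA_L)_{L>0}$ be sets of states. Suppose there are $c,K_1>0$ such that, for every large $T$ and every $M_*$, there is $L$ for which
\begin{equation}\label{eq:drift}
\EE[W_T-W_0]\le-cT+K_1(1+M_0)
\end{equation}
from every state outside $\cA_L$ with $M_0\le M_*$. Then there is $L$ such that, from every state, $\cA_L$ is almost surely visited infinitely often.
\end{prop}
\begin{proof}
Apply Lemma~\ref{lem:forget} conditionally on the schedule, and use \eqref{eq:minmax}. This gives $K_2\ge K_1$ such that, for all large $T$ and from every state,
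\[
\EE[W_T-W_0]\le K_2(T+M_0),\qquad \EE M_T\le K_2+M_0/2.
\]
Put $\Psi_t=W_t+(2K_2+2)M_t$ and $K_3=K_2(2K_2+2)$. Then $\EE[\Psi_T-\Psi_0]$ is always at most $K_2T+K_3-M_0$. Where \eqref{eq:drift} applies, it is also at most $-cT+K_2+K_3$. Choose $T$ to make the latter at most $-1$, take $M_*=K_2T+K_3+1$, and take the corresponding $L$. The nonnegative function $\Psi$ now has $T$-step drift at most $-1$ outside $\cA_L$. By optional stopping, $\cA_L$ is reached almost surely from every state. The Markov property finishes the proof.
\end{proof}

For the rest of this appendix, let $W=\max_iz_i-\min_iz_i$ and $\cL=\cL_{[m],-1}\cup\cL_{[m],1}$. By Proposition~\ref{prop:rate}, Lemma~\ref{lem:lock} applies to both events in this union.

\begin{lem}\label{lem:r2}
Let $r\ge2$. There is $\delta_0=\delta_0(r,\sigma)>0$ such that $\PP(\cL)=1$ for every initial state and every state-independent rule with $\delta(P)\le\delta_0$.
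\end{lem}
\begin{proof}
Let $\cA_L=\{\max_iz_i<2L\}\cup\{\min_iz_i>-2L\}$. By Proposition~\ref{prop:foster} and Lemma~\ref{lem:lock}(ii), it suffices to verify \eqref{eq:drift}. Fix $T$ and $M_*$, and start outside $\cA_L$ with $M_0\le M_*$. Below, $o(1)$ refers to $L\to\infty$ and is uniform over such states.

\emph{Step 1: freezing the extreme agents.} Let $F=\{i:|z_i^{(0)}|\ge L\}$. Define a \emph{frozen chain} from the same variables $(I_s,V_s,G_s)$, with one change: when the label is selected, $w_j$ is replaced by $\one\{z_j^{(0)}<0\}$ for each $j\in F$. Suppose the two chains have agreed so far and no logit has moved by more than $L/4$. Then their next labels differ with conditional probability at most $e^{-3L/4}$. So with probability $1-o(1)$ we have $Q\le L/4$ and the chains agree through time $T$.

For $i\in F$, let $\hat A_i^\pm$ be the sum of $D_\pm(R_i^{(s)})$ over the update times $s\le T$ of agent $i$ in the frozen chain. On the event just described, an agent with the largest logit at time $T$ has $z_i^{(s)}\ge L$ for all $s\le T$. Likewise, an agent with the smallest has $z_i^{(s)}\le-L$ for all $s\le T$. By \eqref{eq:far},
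\[
W_T-W_0\le\max_{i\in F}\hat A_i^+-\min_{j\in F}\hat A_j^-+2Te^{-L/2}.
\]
Since $|W_T-W_0|\le2Q$ and $|\hat A_i^\pm|\le Q$ always, the complementary event contributes $o(1)$ to expectations.

In the frozen chain, the RAGs of agents in $F$ have no effect on any message. Let $A_i^\pm$ be the sums obtained when their initial RAGs are replaced by $r$ copies of $0$. Lemma~\ref{lem:forget} gives $\EE|\hat A_i^\pm-A_i^\pm|\le K(1+\|R_i^{(0)}\|)$. Thus
\begin{equation}\label{eq:frozen}
\EE[W_T-W_0]\le\EE\Big[\max_{i\in F}A_i^+-\min_{j\in F}A_j^-\Big]+K(m+M_0)+o(1).
\end{equation}

\emph{Step 2: comparing the frozen agents.} Let $\cT=\{s\le T:I_s\in F\}$. Let $\cE$ be the $\sigma$-field generated by $\cT$ and the triples $(I_s,V_s,G_s)$ with $s\le T$ and $s\notin\cT$. In the frozen chain, the trajectories of the agents outside $F$ are $\cE$-measurable. So is the probability $\omega_{is}$ that a message to $i\in F$ at time $s$ has label $-1$, and $|\omega_{is}-\omega_{js}|\le\delta(P)$. Given $\cE$, the triples with $s\in\cT$ are independent, and $I_s$ is uniform on $F$.

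Condition on $\cE$ and the schedule, and delete one message from those received by $i$. By the first bound of Lemma~\ref{lem:forget}, $\|R_i\|$ has $L^2$ norm at most $K$ just before and just after this message. The later messages are independent of these two RAGs. By the second bound, the deletion changes $A_i^\pm$ by a variable of $L^2$ norm at most $K$, whatever the values of the $\omega_{is}$. This has two consequences.

First, the Efron--Stein inequality \citep{blm} bounds the variance of a function of independent variables by half the sum of the mean squared changes caused by resampling one variable. Resampling a triple amounts to at most one deletion and one insertion. Hence
\begin{equation}\label{eq:var}
\operatorname{Var}(A_i^\pm\mid\cE)\le KT.
\end{equation}
Second, $\EE[A_i^+\mid\cE]$ is the same function of $(\omega_{is})_{s\in\cT}$ for every $i\in F$. This function is affine in each coordinate. Its slope is at most $K/|F|$ in absolute value, because the label at time $s$ matters only if $I_s=i$. Hence
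\begin{equation}\label{eq:mean}
\big|\EE[A_i^+-A_j^+\mid\cE]\big|\le K\delta(P)\,|\cT|/|F|\qquad(i,j\in F).
\end{equation}

\emph{Step 3: the gap between the two directions.} We have
\[
D_-(R)-D_+(R)=\log\Big(\frac1{r^2}\sum_{x,x'\in R}\cosh\beta(x-x')\Big)\ge0.
\]
Every mixture density is at most $1/(\sigma\sqrt{2\pi})$. So with conditional probability at least $1/2$, a message lands at distance at least $\sigma/(2r)$ from all stored points. As $r\ge2$, one of those points is kept. Each update therefore adds to $A_j^--A_j^+$ a term with conditional mean at least $g=\frac12\log(1+\sigma^{-2}r^{-4})$, and
\begin{equation}\label{eq:gap}
\EE[A_j^--A_j^+\mid\cE]\ge g\,|\cT|/|F|.
\end{equation}
Combining \eqref{eq:var}--\eqref{eq:gap} with $\EE|\cT|=T|F|/m$ gives
\[
\EE\Big[\max_{i\in F}A_i^+-\min_{j\in F}A_j^-\Big]\le\big(K\delta(P)-g\big)\frac Tm+2m\sqrt{KT}.
\]
Take $\delta_0=g/(2K)$. For large $T$, \eqref{eq:frozen} now gives \eqref{eq:drift} with $c=g/(4m)$.
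\end{proof}

When $r=1$ we have $D_+=D_-$, and the gap disappears. The chain is then monotone, which allows a different argument.

\begin{lem}\label{lem:r1}
Let $r=1$. Under the uniform rule, $\PP(\cL)=1$ for every initial state.
\end{lem}
\begin{proof}
The receiver's logit increases by $\beta Y_t$, and $Y_t$ is independent of $I_t$ given the past. So each $z_i-z_j$ is a martingale whose increments have second moment at most $\beta^2(1+\sigma^2)$. It follows that $\EE W_T\le W_0+m^2\beta\sqrt{(1+\sigma^2)T}$. Hence there is $\kappa$, independent of the initial state, such that the following has probability at least $1/2$ once $T$ is large enough in terms of that state: $W_T\le\kappa\sqrt T$, and each agent has received at least $T/(2m)$ messages.

On this event, $\min_iz_i^{(T)}\ge-\kappa\sqrt T$ or $\max_iz_i^{(T)}\le\kappa\sqrt T$. By reflection, we may assume that the event and the first alternative hold together with probability at least $1/4$.

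Put $b=2m\kappa/(\beta\sigma)$. Run a second chain from the same state, with the same $I_t$ and $V_t$, and with $G_t+b/\sqrt T$ in place of $G_t$ for $t\le T$. If all its logits are at least those of the first chain, then so is its next label, and its next message is larger by at least $\sigma b/\sqrt T$. By induction, each update adds at least $\beta\sigma b/\sqrt T$ to the receiver's lead over the first chain. The second chain thus has $\min_iz_i^{(T)}\ge0$ with probability at least $1/4$.

The density of the shifted Gaussian vector with respect to the original one has second moment $e^{b^2}$. By the Cauchy--Schwarz inequality, the first chain has $\min_iz_i^{(T)}\ge0$ with probability at least $e^{-b^2}/16$. By Lemma~\ref{lem:lock}(ii), $\PP(\cL)$ is bounded away from zero over all initial states. Now apply (Z) with $\cA$ the whole state space.
\end{proof}

\subsection{Polarizing}

\begin{proof}[Proof of Theorem \ref{thm:main}]
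\emph{Part i.} Lemmas~\ref{lem:r2} and~\ref{lem:r1} give $\PP(\cL)=1$. On $\cL_{[m],\xi}$ we have $z_i^{(t)}/t\to\xi\gamma(2/\sigma)/m$. The bounds on the rate are Proposition~\ref{prop:rate} with $\theta=2/\sigma$.

\emph{Part ii.} Extend $(I_s,G_s)$ to all $s\in\mathbb{Z}$, and let $\bar R_i^{(t)}$ be the stationary RAG fed the messages $G_s$ with $s\le t$ and $I_s=i$. The process $(\bar R_1^{(t)},\dots,\bar R_m^{(t)})$ is stationary and ergodic. Given the schedule, its coordinates are independent with law $\pi$.

On $\cL_{[m],\xi}$, the RAGs $(R_i^{(t)}-\xi)/\sigma$ and $\bar R_i^{(t)}$ eventually receive the same messages, and they coincide after the next reset. Also $\xi z_i^{(t)}\to\infty$. Almost surely, then, for all large $t$,
\[
\one_{E_\ell^{(t)}}=\one\big\{\|\bar R_i^{(t)}\|<\rho/\sigma\text{ for all }i\big\}.
\]
The right side has mean $\varpi^m$. Bounded convergence and the ergodic theorem give the two limits, and Proposition~\ref{prop:rate} gives the bounds on $\varpi$.

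\emph{Part iii.} For the lower bound, condition on the state $(2r+\ell-1)m$ steps before $t$, and divide the remaining steps into blocks of length $m$. A block updates every agent exactly once with probability $m!/m^m\ge e^{-m}$. Require this of every block, and put $\epsilon=\rho/(3r)\le1/6$. Require all messages in the first $r$ blocks to lie in $B(0,\epsilon)$. Let $s_i\in\{-1,1\}$ satisfy $s_iz_i\ge0$ at the end of block $r$, and require all later messages to $i$ to lie in $B(s_i,\epsilon)$. Together these requirements have probability at least $c_1^m$.

By Proposition~\ref{prop:reset} and \eqref{eq:minmax}, each of the blocks $r+1,\dots,2r-1$ lowers $s_iz_i$ by at most $3\beta\epsilon$. In each of the last $\ell$ blocks, the updated RAG lies in $B(s_i,\epsilon)$ and $s_iz_i$ rises by at least $\beta(1-\epsilon)$. At time $t$,
\[
s_iz_i\ge\beta\big(\ell(1-\epsilon)-3(r-1)\epsilon\big)\ge\ell\beta(1-\rho),
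\]
so $E_\ell^{(t)}$ holds.

For the upper bound, every mixture gives the same mass $\bar\eta<1$ to $B(-1,\rho)\cup B(1,\rho)$. On $E_\ell^{(t)}$, the latest message of each agent lies in this set. Conditioning on the schedule gives $\PP(E_\ell^{(t)})\le\EE\bar\eta^N$, where $N$ is the number of agents updated by time $t$. Each of the first $\lceil m/2\rceil$ receivers is new with conditional probability at least $1/2$. Hence $\EE\bar\eta^N\le((1+\bar\eta)/2)^{m/2}$.
\end{proof}

\section{Proof of Theorem \ref{thm:knn}}
\label{app:knn}

By Proposition~\ref{prop:rate}, all the $\gamma_{ab}$ are positive. We first check that every $S$ with $|S|>k$ is closed. Let $\varepsilon=\max_{j\in S}(1-w_{ja})$. The weight vectors in $S$ are within $\sqrt2\varepsilon$ of the $a$th vertex of the simplex, and so within $2\sqrt2\varepsilon$ of each other. Each of the $k$ nearest neighbors $j$ of an agent $i\in S$ therefore has $|\bw_j-\bw_i|\le2\sqrt2\varepsilon$. This gives $1-w_{ja}\le4\varepsilon$, as required.

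Part~iii follows from Lemma~\ref{lem:lock}(i) and a union bound over the silos. Part~ii follows from part~iii and Proposition~\ref{prop:steer}.

For part~i, consider any set of more than $nk$ agents. At each time, some $k+1$ of them give weight at least $1/n$ to a common component. Some such pair $(S,a)$ occurs infinitely often, so $\cL_{S,a}$ holds by Lemma~\ref{lem:lock}(ii). There are finitely many sets of agents. Hence, almost surely, at most $nk$ agents fail to settle exponentially fast.

If $n=2$ and $m>2k$, the same argument gives a set $S$ of $k+1$ agents that settle at some $a$. Let $j$ be any other agent. If $\limsup_tw_{ja}^{(t)}>0$, then Lemma~\ref{lem:lock}(ii) for $S\cup\{j\}$ shows that $j$ settles at $a$. Otherwise $j$ settles at the other component. \qed

\section{Proof of Theorem \ref{thm:threshold}}
\label{app:threshold}

\citet{wang} note that, when all points are near the poles, a message displaces a point of the opposite sign if there is one. We use this to compare the RAG with a reflected random walk.

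Fix an agent, and index by $u$ the variables $(V_u,G_u)$ used at its successive updates. They are independent of the schedule, and we extend them to an i.i.d.\ sequence over $u\in\mathbb{Z}$. Let $\omega_u$ be the probability of label $-1$ at the $u$th update, and let $R_u$ be the resulting RAG.

\begin{lem}\label{lem:walk}
Fix $\nu\in(0,1)$ with $\nu\ne\nu_*$, and let $\sigma$ be small enough in terms of $\nu$ and $r$. There are an integrable stationary ergodic sequence $(X_u)$ and an integrable variable $Z\ge0$, both determined by $(V_u,G_u)_{u\in\mathbb{Z}}$, such that the following holds for every $U$.
\begin{itemize}
\item[i.] If $\nu<\nu_*$, then $\EE X_1>0$. Whenever $\omega_1,\dots,\omega_U\le\nu$,
\[
\sum_{u=1}^U\beta\min R_u\ge\sum_{u=1}^UX_u-Z(1+\|R_0\|).
\]
\item[ii.] If $\nu>\nu_*$, then $\EE X_1<0$. Whenever $\omega_1,\dots,\omega_U\ge\nu$,
\[
\sum_{u=1}^UD_+(R_u)\le\sum_{u=1}^UX_u+Z(1+\|R_0\|).
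\]
\end{itemize}
\end{lem}
\begin{proof}
Let the \emph{reference label} be $-1$ if $V_u\le\nu$, and $1$ otherwise. For $1\le u\le U$, the true label is at least the reference label in case~i, and at most the reference label in case~ii. Let $(N_u)$ be the stationary walk on $\{0,\dots,r\}$ that steps up at reference label $-1$ and down at reference label $1$, with steps out of the range suppressed. By detailed balance,
\[
\PP(N_u=0)=\Big(\sum_{j=0}^r\big(\tfrac{\nu}{1-\nu}\big)^j\Big)^{-1}.
\]
So $\chi_u=2\cdot\one\{N_u=0\}-1$ has positive mean in case~i and negative mean in case~ii.

A \emph{run} is a string of $r$ consecutive updates with $|G|<1$ whose reference labels are all $1$ in case~i, or all $-1$ in case~ii. Let $\tau_u$ be the least length such that $(u-\tau_u,u]$ contains a run, and put $\Gamma_u=3+\max_{u-\tau_u<v\le u}|G_v|$. Then $\tau_u$ has a geometric tail, $\Gamma_u$ has all moments, and none of $\chi_u,\tau_u,\Gamma_u$ depends on $\sigma$.

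Suppose that $\tau_u\le u\le U$. During the run, the true and reference labels agree. By Proposition~\ref{prop:reset}(i), the RAG ends the run within $3\sigma$ of the corresponding pole. From then until update $u$, all stored points and messages are within $\sigma\Gamma_u$ of a pole.

If $\sigma\Gamma_u<1/2$, the number of negative points in the RAG equals $N$ at the end of the run. After that it follows the same reflected walk, driven by the true labels. At update $u$ it is therefore at most $N_u$ in case~i, and at least $N_u$ in case~ii. If instead $\sigma\Gamma_u\ge1/2$, then $|\min R_u-\chi_u|\le2+\sigma\Gamma_u\le5\sigma\Gamma_u$. Either way,
\[
\min R_u\ge\chi_u-5\sigma\Gamma_u\ \text{ in case i},\qquad
\min R_u\le\chi_u+5\sigma\Gamma_u\ \text{ in case ii}.
\]
Note that $D_+(R)\le\beta\min R+\log r$. Take $X_u=\beta(\chi_u-5\sigma\Gamma_u)$ in case~i and $X_u=\beta(\chi_u+5\sigma\Gamma_u)+\log r$ in case~ii. Since $\EE X_1/\beta\to\EE\chi_1$ as $\sigma\to0$, the mean has the stated sign for small $\sigma$. The terms with $\tau_u>u$ are covered by
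\[
Z=\sum_{u\ge1}\one\{\tau_u>u\}\Big(|X_u|+\beta\sum_{v=1}^u(1+\sigma|G_v|)\Big),
\]
which is integrable by the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
We write $X_{iu}$ and $Z_i$ for the variables that Lemma~\ref{lem:walk} attaches to agent $i$. We apply the lemma with at most two values of $\nu$, which depend only on $k,p,r$. These determine $\sigma_0$.

\emph{Step 1: groups of size at least $s_*$ lock in.} Fix $\nu\in(\nu_{s_*},\nu_*)$, put $\varepsilon=(\nu-\nu_{s_*})/2$, and let $|S|\ge s_*$. Suppose that $w_i\le\varepsilon$ for all $i\in S$. Then at least $\min\{k,|S|-1\}$ of the nearest neighbors of each $i\in S$ have $w_j\le2\varepsilon$. A message to $i$ thus has label $-1$ with probability at most $\nu_{s_*}+2\varepsilon=\nu$.

The partial sums of $(X_{iu})_u$ tend to $+\infty$ almost surely. So if the initial logits in $S$ exceed a large enough constant, then with probability at least $3/4$,
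\[
z_i^{(0)}+\sum_{u=1}^UX_{iu}-3Z_i\ge\log(1/\varepsilon)\qquad\text{for all }i\in S,\ U\ge0.
\]
Suppose also that $\|R_i^{(0)}\|\le2$ for $i\in S$. On this event, induction on time with \eqref{eq:minmax} and Lemma~\ref{lem:walk}(i) shows that $z_i$ after $U$ updates is at least the left side. Thus $w_i\le\varepsilon$ forever, and $z_i\to\infty$, for all $i\in S$. By Proposition~\ref{prop:steer} and (Z), almost surely,
\begin{equation}\label{eq:group}
|S|\ge s_*\ \text{ and }\ \limsup_t\min_{i\in S}z_i^{(t)}>-\infty\quad\Longrightarrow\quad\text{all of $S$ settles at }1.
\end{equation}
The reflected statements hold at $-1$. Steering both silos at once with Proposition~\ref{prop:steer}, and using a union bound, shows that every assignment whose silos have size at least $s_*$ occurs with positive probability.

\emph{Step 2: smaller groups cannot hold out.} Let
\[
\cA_L=\{\max_iz_i<2L\}\cup\big\{\#\{i:z_i>-L\}\ge s_*\big\}.
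\]
We show that some $\cA_L$ is almost surely visited infinitely often. If $s_*=1$, it is the whole state space. Otherwise fix $\nu\in(\nu_*,\nu_{s_*-1})$, and apply Proposition~\ref{prop:foster} with $W=(\max_iz_i)_+$, as follows.

Start outside $\cA_L$ with $M_0\le M_*$, and work on the event $Q\le L/4$, with $Q$ as in \eqref{eq:Q}. An agent $i$ with the largest logit at time $T$ has $z_i^{(s)}\ge L$ for all $s\le T$. At most $s_*-2$ other agents started above $-L$. So at each step at least $k-s_*+2$ of its neighbors have $w_j\ge1-e^{-3L/4}$. For large $L$, its messages therefore have label $-1$ with probability at least $\nu_{s_*-1}(1-e^{-3L/4})\ge\nu$. Let $U_i$ be the number of updates of agent $i$ by time $T$. By \eqref{eq:far} and Lemma~\ref{lem:walk}(ii),
\[
W_T-W_0\le\max_{i\in[m]}\sum_{u=1}^{U_i}X_{iu}+(1+M_0)\sum_iZ_i+Te^{-L/2}.
\]
Both sides are dominated by integrable variables that do not depend on $L$ or the initial state. So the event $Q>L/4$ contributes $o(1)$ to expectations as $L\to\infty$. By the ergodic theorem, $T^{-1}\sum_{u\le U_i}X_{iu}\to\EE X_1/m<0$ in $L^1$ for each $i$. This gives \eqref{eq:drift}.

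\emph{Step 3: conclusion.} If $\max_iz_i<2L$ infinitely often, then everyone settles at $-1$, by the reflection of \eqref{eq:group} with $S=[m]$. Otherwise, Step~2 and \eqref{eq:group} give a set $S$ of $s_*$ agents that settle at $1$. Any other agent $j$ either has $z_j\to-\infty$, or settles at $1$ by \eqref{eq:group} applied to $S\cup\{j\}$. So every agent settles, and the set settling at $1$ is empty or has at least $s_*$ members. By reflection, the same is true at $-1$.
\end{proof}

\end{document}
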